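# Symmetry Breaking with Few Messages: The Cost of Speed and of Determinism for Ruling Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\beta$-ruling set is an independent set with a member within $\beta$ hops of every node. Pai, Pandurangan, Pemmaraju, Riaz and Robinson (DISC 2017) studied ruling sets in the $KT_0$ model, where nodes do not initially know their neighbors. They showed that a maximal independent set ($\beta=1$) costs $\Omega(n^2)$ messages, whereas a 2-ruling set costs only $O(n\log^2 n)$. Their algorithm is randomized and takes $O(\Delta\log n)$ rounds at maximum degree $\Delta$. They asked how the number of messages depends on the number of rounds. We prove the following in the same model.

- *Messages versus rounds.* For $\Delta\le 2^{\sqrt{\log n}}$, the randomized message complexity of computing a 2-ruling set in $r$ CONGEST rounds is $n\Delta^{\Theta(1/r)}$. This holds for all $r$ between $C(\sqrt{\log\Delta\log\log n}+(\log\log n)^9)$ and $c\log\Delta/\log\log\Delta$, where $c,C>0$ are constants. With $n\operatorname{polylog} n$ messages, $\Omega(\min\{\log\Delta/\log\log n,\sqrt{\log n/\log\log n}\})$ rounds are necessary. On all graphs, $O(\log n/\log\log n)$ rounds suffice with that many messages in expectation.
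- *Messages versus randomness.* For every constant $\beta\ge1$, the deterministic message complexity of computing a $\beta$-ruling set is $n^{1+1/\beta}$, up to polylogarithmic factors. The lower bound allows any number of rounds, and the algorithm takes $\operatorname{polylog} n$ CONGEST rounds.

Both lower bounds hold for messages of unbounded size.

## 1 Introduction

The *maximal independent set (MIS)* problem is the standard test case for local symmetry breaking. The algorithms of Luby [19] and of Alon, Babai and Itai [1] solve it in $O(\log n)$ rounds with high probability (whp), that is, with probability $1-O(1/n)$. In the LOCAL model, $O(\log\Delta)+\operatorname{poly}(\log\log n)$ rounds suffice [12, 24]. Little more is possible. Kuhn, Moscibroda and Wattenhofer (KMW) [17] proved a lower bound of
$$\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\right\}\right),$$
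and Khoury and Schild [15] recently proved $\Omega(\log n/\log\log n)$.

A *$\beta$-ruling set* is an independent set $I$ such that every node is within $\beta$ hops of $I$. An MIS is a 1-ruling set, and passing to $\beta=2$ brings two different savings. The first is in time: a 2-ruling set can be found in $O(\sqrt{\log\Delta})+\operatorname{poly}(\log\log n)$ LOCAL rounds [16, 6, 12, 24], which evades the KMW bound. The second is in messages: Pai et al. [21] proved that an MIS requires $\Omega(n^2)$ messages, while a 2-ruling set needs only $O(n\log^2 n)$.

The two savings come from different algorithms. The near-linear algorithm of [21] takes $O(\Delta\log n)$ rounds, and a second algorithm there takes $O(\log n)$ rounds but $O(n^{1.5}\log n)$ messages. Pai et al. asked whether near-linear messages and polylogarithmic time can be had together and, more generally, what the trade-off between the two measures is. They also asked whether the KMW bound extends to 2-ruling sets. To our knowledge, no message lower bound above their $\Omega(n)$ has been proved for 2-ruling sets, even for fast or deterministic algorithms.

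The question behind this paper is: *can one algorithm have both savings?* It cannot. A 2-ruling set algorithm with near-linear message complexity is subject to a KMW-type bound, and it must also be randomized.

**1.** *Messages versus rounds* (Sections 2 and 4.1). We show that an $r$-round randomized 2-ruling set algorithm that succeeds with probability $2/3$ using $fn$ messages, where $f\ge1$, must have
$$f\ \ge\ \Omega(r^{-2})\cdot\min\left\{\Delta^{\Omega(1/r)},\ n^{\Omega(1/r^2)}\right\}.$$
We also give an $r$-round CONGEST algorithm that sends $O(r^2)\cdot n\Delta^{O(1/r)}$ messages in expectation. It works on all graphs, for every $r$ that is at least
$$r_0=C\left(\sqrt{\log\Delta\,\log\log n}+(\log\log n)^9\right),$$
where $C$ is a large constant. Up to $\operatorname{poly}(\log\log n)$ factors, $r_0$ is the best published running time with unlimited messages.

Together these bounds give our main result (Theorem 10). For $\Delta\le2^{\sqrt{\log n}}$ and $r_0\le r\le c\log\Delta/\log\log\Delta$, the message complexity is $n\Delta^{\Theta(1/r)}$. For example, at $\Delta=2^{\sqrt{\log n}}$ a 2-ruling set can be computed in $O(\log^{1/4}n\sqrt{\log\log n})$ rounds. With $n\operatorname{polylog}n$ messages, the optimal time is $\Theta(\sqrt{\log n}/\log\log n)$.

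On arbitrary graphs the algorithm takes $O(\log n/\log\log n)$ rounds with $n\operatorname{polylog}n$ expected messages. For unrestricted $\Delta$ our lower bound at this message budget is $\Omega(\sqrt{\log n/\log\log n})$, so a gap remains there.

**2.** *Messages versus randomness* (Sections 3 and 4.2). For every constant $\beta\ge1$, a deterministic $\beta$-ruling set algorithm sends $\Omega(n^{1+1/\beta})$ messages in the worst case, however long it runs. We match this up to polylogarithmic factors in $\operatorname{polylog} n$ CONGEST rounds. For deterministic algorithms, the separation between $\beta=1$ and $\beta=2$ is therefore the first step of an infinite hierarchy.

### 1.1 Distributed Computing Model

The network is a connected simple graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$, where $3\le\Delta\le n$. As in [21], we use the $KT_0$, or clean network, model [2, 23]. A node knows its degree and its unique ID from $\{1,\dots,n^3\}$. It reaches its neighbors through numbered ports, but does not know which node lies behind a port. We also give it $n$ and $\Delta$.

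All nodes start together and proceed in synchronous rounds. Randomness is private. In each round a node may send one message through each port. Messages have $O(\log n)$ bits in the CONGEST model and are unbounded in the LOCAL model. Our algorithms run in CONGEST, and our lower bounds hold in LOCAL.

For $X\subseteq V$, we write $N[X]$ for $X$ together with its neighbors. The *volume* of $X$ is $\operatorname{vol}(X)=\sum_{v\in X}\deg(v)$. The published results that we use are stated in Appendix A.

### 1.2 Related Work

With unlimited messages, the best published randomized lower bound for 2-ruling sets is $\Omega(\log\log n/\log\log\log n)$ rounds [4, 3]. Baumecker et al. [5] nearly match it on graphs of low arboricity.

Most other work on saving messages gives nodes more initial knowledge or concerns global problems. Pai et al. [22] study MIS and coloring when nodes know the IDs in their neighborhood. Bitton et al. [7] reduce the message complexity of $t$-round LOCAL algorithms to $O(tn^{1+\varepsilon})$ with constant slowdown, provided that edges have IDs known to both endpoints. Algorithms that trade messages for time are known for shortest paths [10] and minimum spanning trees [14]. Outside distributed computing, Chang [8] proved a deterministic query hierarchy of the shape $n^{1+1/h}$ for the metric 1-median problem.

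We build on several earlier ideas. Sampling at increasing rates and postponing the MIS computation is due to Kothapalli and Pemmaraju [16] and Bisht et al. [6]. Letting a node retire after checking random neighbors is due to [21]. Crossing an unused edge between two copies of a graph is the argument of [2, 18, 21]. The KMW graphs [17, 9] are used as a black box.

### 1.3 Technical Overview

#### 1.3.1 Messages versus rounds

Both bounds are about volume. We first show that an algorithm with few messages must select a set of small volume. Otherwise a selected node would often have an unused edge, and that edge could lead to another selected node. This turns a message bound into a constraint on the output, which can be studied by locality arguments alone.

Small-volume 2-ruling sets always exist, but we show that they cannot be found locally. We take a bipartite KMW graph and create a node for each of its edges. On one side, the edges at a vertex form a clique, so *independence* limits how many are selected. On the other side they share a set of common neighbors, and the number of these neighbors determines the *volume* budget. One of the two sides is much smaller than the other, and a fast algorithm cannot tell which. It must then respect the tighter form of both limits, and it selects too few nodes to cover the graph.

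The algorithm shrinks the volume bound on the undecided nodes by a factor $F$ every five rounds. The obstacle is that a node two hops from a sampled node cannot safely retire while the MIS is postponed. We therefore sample twice. The first sample lowers the degrees among undecided nodes. Most nodes of the second, sparser sample are then isolated, so they are certain to be in the final MIS.

#### 1.3.2 Messages versus randomness

The deterministic algorithm spends one hop to shrink the active set by a factor of about $\Delta^{1/\beta}$. Each remaining node can then afford that many times more ports. The adversary mirrors this with a tree of node sets, and routes each message to the lowest available ancestor. Along used edges, a typical node climbs only one level per hop. The unused ports can then be wired without creating shortcuts.

## 2 A Fast Message-Efficient Algorithm for 2-Ruling Sets

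### 2.1 The Algorithm

The algorithm has an integer parameter $F\ge4$. Let $L=\lceil\log_F\Delta\rceil$, and for $0\le j\le L$ put
$$\Delta_j=F^{L-j},\qquad p_j=1/\Delta_j,\qquad q_j=\min\{1,F^3p_j\}.$$
The set $U$ holds the undecided nodes. Nodes outside $U$ continue to listen and to answer queries.

> **Algorithm 1.** Set $U\leftarrow V$. For each scale $j=1,\dots,L$:
>
> 1. Each node of $U$ joins $A_j$ independently with probability $q_j$. Nodes of $A_j$ inform all their neighbors. Set $U\leftarrow U\setminus N[A_j]$.
> 2. Each node of $U$ joins $B_j$ independently with probability $p_j$. Nodes of $B_j$ inform all their neighbors. Set $U\leftarrow U\setminus N[B_j]$.
> 3. The nodes of $B_j$ with no neighbor in $B_j$ form $J_j$. They inform all their neighbors.
> 4. Each node of $U$ asks one uniformly random neighbor in $G$ whether that neighbor is adjacent to $J_j$. If so, the asking node leaves $U$.
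>
> Let $S=\bigcup_j(A_j\cup B_j)$. Compute and return an MIS of $G[S]$.

A scale takes five rounds. After the last scale, every node of $S$ knows which of its ports lead to $S$.

### 2.2 Analysis of Algorithm 1

**Lemma 1.** *No edge joins two different sets among $A_1,B_1,\dots,A_L,B_L$. Every MIS of $G[S]$ is a 2-ruling set of $G$.*

*Proof.* Each of these sets is drawn from $U$, and it leaves $U$ with all its neighbors before the next set is drawn. This proves the first claim. It follows that the nodes of $J_j$ are isolated in $G[S]$, so they belong to every MIS $I$ of $G[S]$.

Since $q_L=1$, every node eventually leaves $U$. A node that leaves in Step 1 or 2 lies in $N[S]$, and $S\subseteq N[I]$. A node that leaves in Step 4 is within two hops of $J_j\subseteq I$. ∎

**Lemma 2.** *The maximum degree of $G[S]$ is $O(F^4\log n)$ whp.*

*Proof.* A node with more than $4\ln n/q_j$ neighbors in $U$ survives Step 1 of scale $j$ with probability at most $n^{-4}$. So whp, for every $j$, the graph $G[U]$ has maximum degree at most $4\ln n/q_j$ after that step.

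Given this bound, a node of $U$ has in expectation at most $4\ln n$ neighbors in $B_j$, because $p_j\le q_j$. It has at most $4F\ln n$ in $A_{j+1}$, because $q_{j+1}\le Fq_j$. For $A_1$ the expectation is at most $q_1\Delta\le F^4$. Now apply Fact A.1 with threshold $24F^4\ln n$, take a union bound over nodes and scales, and use Lemma 1. ∎

The next lemma controls the messages. Let $U_j$ be the set $U$ after scale $j$, with $U_0=V$.

**Lemma 3.** *For $0\le j\le L$, we have $\mathbb E[\operatorname{vol}(U_j)]\le 2n\Delta_j$.*

*Proof.* The case $j=0$ holds because $\Delta\le\Delta_0$. Let $j\ge1$ and condition on $U_{j-1}$. If $q_j=1$ then $U_j=\emptyset$, so assume $q_j=F^3p_j$.

Call a node of $U_{j-1}$ *crowded* if it has more than $F/q_j$ neighbors in $U_{j-1}$. A crowded node survives Step 1 with probability at most $e^{-F}\le F^{-2}$.

Now condition also on Step 1, and let $W$ be the set of uncrowded survivors. For $u\in V$, let $k(u)$ be the number of neighbors of $u$ in $W$. Reveal the Step 2 choices of these neighbors in a fixed order, and stop at the first one, $w$, that joins $B_j$. Every other node is then either known not to have joined or still unrevealed. Hence $w$ has a neighbor in $B_j$ with conditional probability at most $p_jF/q_j=F^{-2}$. This gives
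$$\Pr[u\text{ is not adjacent to }J_j]\le(1-p_j)^{k(u)}+F^{-2}.$$

Given $B_j$, the probability that $v\in W$ is in $U_j$ is at most the fraction of its neighbors that are not adjacent to $J_j$. Multiply by $\deg(v)$, sum over $v\in W$, and exchange the order of summation:
$$\mathbb E[\operatorname{vol}(U_j\cap W)]\le\sum_{u\in V}k(u)\left((1-p_j)^{k(u)}+F^{-2}\right)\le\frac n{p_j}+\frac{\operatorname{vol}(W)}{F^2}.$$
Here we used $k(1-p)^k\le1/p$ and $\sum_uk(u)=\operatorname{vol}(W)$.

Adding the crowded nodes gives $\mathbb E[\operatorname{vol}(U_j)\mid U_{j-1}]\le n\Delta_j+\operatorname{vol}(U_{j-1})/F^2$. By induction, $\mathbb E[\operatorname{vol}(U_j)]\le n\Delta_j+2n\Delta_j/F\le2n\Delta_j$. ∎

**Theorem 4.** *For every integer $F\ge4$, Algorithm 1 computes a 2-ruling set whp in $5L+T$ CONGEST rounds, where $L=\lceil\log_F\Delta\rceil$ and $T=O(\log F\log\log n+(\log\log n)^9)$. It sends $O(nF^4LT)$ messages in expectation.*

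*Proof.* Compute the MIS with the algorithm of Fact A.2, using the degree bound of Lemma 2, and stop it after $T$ rounds. By Lemmas 1 and 2, the output is correct whp.

By Lemma 3, $\mathbb E[\operatorname{vol}(A_j\cup B_j)]\le(q_j+p_j)\cdot2n\Delta_{j-1}\le4nF^4$. So $\mathbb E[\operatorname{vol}(S)]\le4nF^4L$. Over all scales, Steps 1–3 send at most $2\operatorname{vol}(S)$ messages and Step 4 sends at most $2nL$. The MIS computation sends at most $T\operatorname{vol}(S)$. ∎

**Corollary 5.** *A 2-ruling set can be computed whp in the CONGEST model*

*(a) in $O(\log\Delta/\log\log n+(\log\log n)^9)$ rounds with $n\operatorname{polylog}n$ expected messages;*

*(b) in $r$ rounds with $O(r^2n\Delta^{80/r})$ expected messages, for every integer $r\ge r_0$.*

*Proof.* For (a), take $F=\max\{4,\lceil\log n\rceil\}$. For (b), take $F=\max\{4,\lceil\Delta^{20/r}\rceil\}$. Then $L\le\lceil r/20\rceil$ and $\log F\le2+20(\log\Delta)/r$. If the constant in $r_0$ is large enough, both $5L$ and $T$ are at most $r/2$. ∎

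## 3 A Message-Efficient Deterministic Algorithm

Fix a constant $\beta\ge1$, and let $F=\lceil\Delta^{1/\beta}\rceil$.

> **Algorithm 2.** Set $S_0\leftarrow V$ and $S\leftarrow\emptyset$. For each stage $i=1,\dots,\beta-1$:
>
> 1. The nodes of $S_{i-1}$ with degree at most $F^i$ join $S$. Every other node of $S_{i-1}$ sends a message through its first $F^i$ ports.
> 2. Form a set cover instance whose elements are the senders, and in which each recipient covers the senders that contacted it. Let $S_i$ be the cover computed by Fact A.3.
>
> Add $S_{\beta-1}$ to $S$. The nodes of $S$ inform all their neighbors. Return an MIS of $G[S]$, computed by Fact A.3.

**Theorem 6.** *For every constant $\beta\ge1$, Algorithm 2 deterministically computes a $\beta$-ruling set in $\operatorname{polylog}n$ CONGEST rounds with $n\Delta^{1/\beta}\operatorname{polylog}n$ messages.*

*Proof.* Each node of $S_{i-1}$ is in $S$ or adjacent to $S_i$. So every node is within $\beta-1$ hops of $S$, and within $\beta$ hops of the output.

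In stage $i$, weight $F^{-i}$ on every recipient gives a fractional cover of value at most $n/F^i$. The integrality gap of set cover and the approximation ratio are both $O(\log n)$. Hence $|S_i|=O(n\log^2n/F^i)$.

Stage $i$ uses at most $|S_{i-1}|F^i=O(nF\log^2n)$ network edges, and each simulates at most two edges of the set cover instance. For $1\le i\le\beta$, the nodes that join $S$ from $S_{i-1}$ have degree at most $F^i$. So $\operatorname{vol}(S)=O(nF\log^2n)$. Every subroutine therefore runs for $\operatorname{polylog}n$ rounds on $O(nF\log^2n)$ edges. ∎

## 4 Message Complexity Lower Bounds

### 4.1 Fast Algorithms

**Theorem 7.** *There is a constant $c_1>0$ such that the following holds for all $f\ge1$ and all integers $r\ge1$. Let $\mathcal A$ be an $r$-round randomized algorithm with messages of any size. Suppose that on every connected $n$-node network of maximum degree at most $\Delta$, with probability at least $2/3$, it outputs a 2-ruling set and sends at most $fn$ messages. Then*
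$$f\ge\frac{c_1}{r^2}\min\left\{\Delta^{c_1/r},\ n^{c_1/r^2}\right\}.$$

*Proof of Theorem 7.* We first derive from $\mathcal A$ an anonymous algorithm $\mathcal B$ whose output has small volume. We then give two graphs on which $\mathcal B$ cannot behave as required.

**From messages to volume.** The input of $\mathcal B$ is a graph $K$, possibly disconnected, with maximum degree at most $\Delta-1$. Some of its nodes are marked as *terminals*. Terminals serve only to let us embed $K$ in a connected network.

Each terminal simulates a path of $r$ dummy nodes attached to itself. The last dummy has a second port, on which nothing arrives. Every real or dummy node draws a uniform ID from $\{1,\dots,n^3\}$ and a uniform numbering of its ports. The nodes then run $\mathcal A$ with parameters $n$ and $\Delta$. If a repeated ID leaves a step of $\mathcal A$ undefined, the node does nothing.

The output $I$ consists of the real nodes selected. Call $I$ *good* if it is independent and every node at distance at least 2 from all terminals is within two hops of $I$. Call an edge *used* if it carries a message. We claim:

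$(*)$ *If $(r+2)|V(K)|\le n$ and every component of $K$ has a terminal, then with probability at least $1/2$, the set $I$ is good and at most $fn$ edges of $K$ are used.*

To see this, make the dummies real and arrange further nodes in one path, the *spine*, so that there are $n$ nodes in all. Join the last dummy of each terminal to its own spine node. This network is connected and has maximum degree at most $\Delta$. Random IDs collide with probability at most $1/(2n)\le1/6$, so $\mathcal A$ succeeds on it with probability at least $1/2$.

The spine is at distance $r+1$ from $K$. It therefore affects neither the outputs nor the messages in $K$, and these are distributed as under $\mathcal B$. Finally, a node at distance at least 2 from all terminals has its whole 2-hop neighborhood in $K$. This proves $(*)$.

Put $\lambda=9(r+2)f$.

**Lemma 8.** *Let $G$ be an input of $\mathcal B$ with $\nu\ge3$ nodes, where $2(r+2)\nu^5\le n$. Suppose that every component of $G$ has a terminal, even after any one edge is deleted. Then on $G$,*
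$$\Pr[I\text{ is good}]\ge7/8\qquad\text{and}\qquad\mathbb E[\operatorname{vol}(I)]\le\lambda\nu.$$

*Proof.* Let $t=\lfloor n/(2(r+2)\nu)\rfloor\ge\nu^4$. Apply $(*)$ to $2t$ disjoint copies of $G$. The runs on the copies are independent and identically distributed. So $\Pr[I\text{ is good}]^{2t}\ge1/2$, which gives the first claim.

Let $\mu$ be the expected number of used edges in one copy. A copy has at most $\nu^2/2$ edges, so the total over all copies has mean $2t\mu$ and variance at most $t\nu^2\mu$. If $\mu\ge1$, Chebyshev's inequality shows that the total exceeds $t\mu$ with probability at least $1-\nu^2/t>1/2$. Then $(*)$ gives $t\mu\le fn$. Whether or not $\mu\ge1$, we obtain $\mu\le4(r+2)f\nu$.

Fix an ordered pair $(u,w)$ of adjacent nodes. Let $\theta$ be the probability that $u\in I$ and the edge $uw$ is unused. Take a second copy $G'$ of $G$. Form $G^\times$ from $G\cup G'$ by replacing $uw$ and $u'w'$ with $uu'$ and $ww'$, on the same ports.

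Use the same random choices on $G\cup G'$ and on $G^\times$. With probability $\theta^2$, the run on $G\cup G'$ selects both $u$ and $u'$ and uses neither replaced edge. By induction on the rounds, the run on $G^\times$ is then identical, so its output is not independent. Applying $(*)$ to $t$ copies of $G^\times$ gives $(1-\theta^2)^t\ge1/2$. Hence $\theta\le t^{-1/2}\le\nu^{-2}$.

Summing over the at most $\nu^2$ ordered pairs of adjacent nodes,
$$\mathbb E[\operatorname{vol}(I)]=\sum_{(u,w)}\Pr[u\in I]\le2\mu+1\le\lambda\nu.\qquad∎$$

**The two graphs.** Set
$$k=2r+3,\qquad\delta=\lceil60(k+1)\lambda\rceil,\qquad d=\delta^{k+1},\qquad\varepsilon=\frac{2(k+1)}\delta\le\frac1{30\lambda}.$$
Let $H$ be the KMW graph of Fact A.4 with parameters $k$ and $\delta$. It is bipartite, with sides $X\supseteq C_0$ and $Y\supseteq C_1$. Its maximum degree is at most $d$, and $|Y|\le\varepsilon|C_0|$.

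Declare one side of $H$ the *clique side* and the other the *hub side*, and build a graph as follows.

1. For every edge $e$ of $H$ and every *layer* $i\in\{1,\dots,2d\}$, create an *edge node* $(e,i)$. For a vertex $v$ of $H$, let $E_{v,i}=\{(e,i):v\in e\}$.
2. For every clique-side vertex $v$ and layer $i$, make $E_{v,i}$ a clique.
3. For every hub-side vertex $a$ and layer $i$, create a set $P_{a,i}$ of $d$ *hubs*. Join each of them to all of $E_{a,i}$.
4. For every hub-side vertex $a$, create a clique of $2d^2$ terminals, split into equal halves $Q_{a,1}$ and $Q_{a,2}$. Join each hub in $P_{a,i}$ to all of $Q_{a,\lceil i/d\rceil}$.

Let $G_1$ be the graph with hub side $Y$, and $G_2$ the graph with hub side $X$.

Each node is *owned* by a hub-side vertex. An edge node is owned by its hub-side endpoint, and a hub or terminal by the vertex for which it was created. A vertex owns at most $6d^2$ nodes, so
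$$|V(G_1)|\le6\varepsilon d^2|C_0|.\tag{1}$$

Edge nodes have degree at least $d$, hubs have degree at least $d^2$, and all degrees are less than $3d^2$. Edge nodes are at distance 2 from the nearest terminal. Since $d\ge2$, deleting one edge leaves every node connected to a terminal. Lemma 8 therefore applies to both graphs, provided that
$$3d^2\le\Delta\qquad\text{and}\qquad2(r+2)\left(6d^2|V(H)|\right)^5\le n.\tag{2}$$
We assume (2) and derive a contradiction. The first step transfers a consequence of independence from $G_2$ to $G_1$.

**Lemma 9.** *On $G_1$, for every $w\in C_1$ and every layer $i$, we have $\Pr[I\cap E_{w,i}\ne\emptyset]\le\varepsilon+1/8$.*

*Proof.* Call this probability $\rho$, and let $v\in C_0$. The vertex $w$ is on the hub side in $G_1$, and $v$ is on the hub side in $G_2$.

The owners of adjacent nodes are at distance at most 2 in $H$. So all nodes within $r+1$ hops of $E_{w,i}$ have owners within distance $2r+2=k-1$ of $w$. The subgraph on the nodes with such owners is determined by the $k$-hop view of $w$ in $H$. In that view, the hub-side vertices are those at even distance from $w$. The same holds for $v$ in $G_2$.

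By Fact A.4 the two views are isomorphic. Hence the $(r+1)$-hop neighborhoods of $E_{w,i}$ in $G_1$ and of $E_{v,i}$ in $G_2$ are isomorphic, by a map that preserves terminals and takes $E_{w,i}$ to $E_{v,i}$. Algorithm $\mathcal B$ takes $r$ rounds and draws its own IDs and port numbers. So on $G_2$, we have $\Pr[I\cap E_{v,i}\ne\emptyset]=\rho$ for every $v\in C_0$.

In $G_2$, the edge nodes of layer $i$ are partitioned into $|Y|$ cliques. An independent set therefore meets at most $|Y|$ of the disjoint sets $E_{v,i}$ with $v\in C_0$. By Lemma 8, $I$ is independent with probability at least $7/8$. Thus $\rho|C_0|\le|Y|+|C_0|/8$. ∎

**An uncovered node.** Run $\mathcal B$ on $G_1$. Independently, choose $v\in C_0$ and a layer $i$ uniformly at random. Let $w$ be the neighbor of $v$ in $C_1$, and consider the edge node $x=(vw,i)$.

The neighbors of $x$ lie in $E_{v,i}\cup P_{w,i}$. So the nodes within two hops of $x$ form four sets:
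$$E_{v,i},\qquad\bigcup_{a:\,va\in E(H)}P_{a,i},\qquad E_{w,i},\qquad Q_{w,\lceil i/d\rceil}.$$
If $I$ is good, it meets one of them. We bound each possibility. There are $2d|C_0|$ pairs $(v,i)$, and Lemma 8 with (1) gives $\mathbb E[\operatorname{vol}(I)]\le6\lambda\varepsilon d^2|C_0|$.

- In expectation, $I$ contains at most $6\lambda\varepsilon d|C_0|$ edge nodes. Each lies in the first set for at most one pair $(v,i)$. So $I$ meets the first set with probability at most $3\lambda\varepsilon$.
- In expectation, $I$ contains at most $6\lambda\varepsilon|C_0|$ hubs. Each lies in the second set for at most $d$ pairs. So $I$ meets the second set with probability at most $3\lambda\varepsilon$.
- By Lemma 9, $I$ meets the third set with probability at most $\varepsilon+1/8$.
- An independent set meets at most one of $Q_{w,1}$ and $Q_{w,2}$. So the probability that $I$ is good and meets the fourth set is at most $1/2$.

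It follows that
$$\frac78\le\Pr[I\text{ is good}]\le\frac58+7\lambda\varepsilon\le\frac58+\frac7{30}<\frac78,$$
a contradiction.

So (2) fails. Since $d=\delta^{2r+4}$ and $|V(H)|\le\delta^{O(r^2)}$, either $\Delta\le\delta^{O(r)}$ or $n\le\delta^{O(r^2)}$. As $\delta=O(r^2f)$, this proves Theorem 7. ∎

We can now combine the two bounds. Let $M(n,\Delta,r)$ be the least $M$ for which some $r$-round CONGEST algorithm, on every network and with probability at least $2/3$, outputs a 2-ruling set while sending at most $M$ messages.

**Theorem 10.** *There is a constant $c>0$ such that the following holds for all large $n$.*

*(a) If $\Delta\le2^{\sqrt{\log n}}$ and $r_0\le r\le c\log\Delta/\log\log\Delta$, then $M(n,\Delta,r)=n\Delta^{\Theta(1/r)}$.*

*(b) Computing a 2-ruling set with $n\operatorname{polylog}n$ messages and success probability $2/3$ requires*
$$\Omega\left(\min\left\{\frac{\log\Delta}{\log\log n},\sqrt{\frac{\log n}{\log\log n}}\right\}\right)$$
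*rounds. For $2^{(\log\log n)^{10}}\le\Delta\le2^{\sqrt{\log n}}$, the optimal number of rounds is $\Theta(\log\Delta/\log\log n)$.*

*Proof.* By Markov's inequality, the expected message bounds of Corollary 5 hold with probability $9/10$ after multiplication by 10.

In (a), for small $c$ we have $r\le\log\Delta$. Hence $r\log\Delta\le\log n$, and the minimum in Theorem 7 is $\Delta^{c_1/r}$. Also $\Delta^{1/r}\ge(\log\Delta)^{1/c}\ge r^{1/c}$. So the constants and the factors $r^2$ in Theorem 7 and Corollary 5(b) are absorbed into the exponent.

For (b), apply Theorem 7 with $f=\operatorname{polylog}n$. Either $r>\log n$, or $\min\{(\log\Delta)/r,(\log n)/r^2\}=O(\log\log n)$. This gives the lower bound. Corollary 5(a) matches it in the stated range. ∎

### 4.2 Deterministic Algorithms

**Theorem 11.** *For every constant $\beta\ge1$, every deterministic $\beta$-ruling set algorithm sends $\Omega(n^{1+1/\beta})$ messages on some connected $n$-node network. This holds for any number of rounds and for messages of any size.*

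*Proof of Theorem 11.* Let $n$ be large, and put
$$F=\left\lfloor\left(\frac n{3\beta+13}\right)^{1/\beta}\right\rfloor,\qquad s=F^\beta,\qquad M=\left\lfloor\frac{sF}{10^4\beta}\right\rfloor=\Omega(n^{1+1/\beta}).$$
Let $d$ be the largest even integer that is at most $s/100$. Then $d\ge s/101$, and $F\le s$ gives
$$2(M+1)/d\le s/4.\tag{3}$$
Suppose that an algorithm always sends at most $M$ messages.

**The adversary.** Take three complete $F$-ary trees of height $\beta$. Replace each tree vertex of height $j$ by a *bag* of $F^j$ nodes. Each tree then has $s$ nodes at every height. Let $Q$ be the union of the three root bags. The remaining $n-3(\beta+1)s\ge10s$ nodes form a pool $R$. Assign IDs arbitrarily.

The following *fixed* edges make the network connected:

- a clique on $Q$;
- a perfect matching between each non-leaf bag and the union of its children;
- a path through $R$, with one end joined to a node of $Q$.

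Every node has $d$ further ports, initially *free*. To *wire* two free ports is to join them by an edge, and we always keep the graph simple. Nodes outside $Q$ have degree at most $d+2$. A node $y\ne x$ is *eligible* for $x$ if it has a free port and is not adjacent to $x$.

Run the algorithm, handling the messages of each round one at a time. When $x$ sends through a free port, wire that port to an eligible node, chosen as follows.

- If $x$ lies in a non-root bag, use the lowest proper ancestor bag that has an eligible node.
- If $x\in Q\cup R$, use $R$.

As long as at most $M+1$ edges are wired, (3) shows that at most $s/4$ nodes have no free port. So the root bag above $x$ in the first case, and $R$ in the second, always has an eligible node.

A *completion* is a wiring of all remaining free ports. The next lemma supplies completions.

**Lemma 12.** *(a) Let $W$ be a set of nodes outside $Q$, at least $s/2$ of which have at least $d/3$ free ports. Then the free ports of $W$ can be wired to one another, with at most one left over.*

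*(b) If at most $M+1$ wired edges touch $R$, then a completion exists.*

*Proof.* (a) Take a wiring with the largest possible number of new edges. Suppose that two ports remain free, at nodes $u$ and $v$, possibly equal. The nodes of $W$ that still have free ports are pairwise adjacent, so there are at most $d+3$ of them. Hence there are at least $(s/2-d-3)d/6\ge8d^2$ new edges. At most $2(d+3)d\le4d^2$ of them touch $N[\{u,v\}]$. Take a new edge $xy$ that does not, and replace it by $ux$ and $vy$. This adds an edge, a contradiction.

(b) Wire the free ports of $Q$ one at a time to eligible nodes of $R$. By (3), at most $2(M+1)+3sd\le4sd$ ports of $R$ are ever wired in this process. So at most $6s$ nodes of $R$ have fewer than $d/3$ free ports, and at least $4s$ have that many or more. In particular, an eligible node always exists. Now apply (a) to $V\setminus Q$. No port is left over, because $nd$ is even. ∎

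The simulated execution is the true execution on every completion, since no message has passed through a port that is still free. If the adversary ever wired $M+1$ edges, Lemma 12(b) would give a network on which the algorithm sends more than $M$ messages. So at most $M$ edges are wired, and the algorithm halts with a set $I$ that is a $\beta$-ruling set of *every* completion.

At most one node of $I$ lies in the clique $Q$. At most one node of $I$ has a free port, since otherwise we could wire two such nodes together and apply Lemma 12(b). Choose a tree that contains neither exceptional node. From now on, all bags belong to this tree.

**Safe bags.** For a non-root bag $b$ of height $j$, let $D(b)$ be the set of nodes in $b$ and its descendants. Every wired edge that touches $D(b)$ was created by a message from $D(b)$. Call $b$ *quiet* if there are at most $F^{j+1}/250$ such edges. Since $s/250\le d/2$, every node of $D(b)$ then has at least $d/2$ free ports. Call $b$ *safe* if $b$ and all its non-root ancestors are quiet.

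**Lemma 13.** *At each height $j<\beta$, at least half of the bags are safe. If $b$ is safe, every fixed or wired edge that leaves $D(b)$ ends in the parent of $b$.*

*Proof.* There are $F^{\beta-j}$ bags of height $j$, and at most $250M/F^{j+1}$ of them are not quiet. This is a fraction of at most $250M/(sF)\le1/(40\beta)$. A union bound over the heights proves the first claim.

The second claim is clear for fixed edges. Let $b$ have height $j$. An edge wired from $x\in D(b)$ goes above the parent of $b$ only if the parent has no eligible node. The parent has $F^{j+1}$ nodes, and at most $F^{j+1}/250+1$ of them are adjacent to $x$. If the parent is not the root, it is quiet, so all its nodes have free ports. If it is the root, at least three quarters do. In both cases an eligible node was always available. ∎

For $0\le j<\beta$, let $Z_j$ be the union of the sets $D(b)$ over the safe bags $b$ of height $j$. Let $Z_{-1}=\emptyset$, and let $Z_\beta$ be $Z_{\beta-1}$ together with the root bag. These sets are nested, and $Z_0\ne\emptyset$. All nodes of $Z_{\beta-1}$ have free ports, so our choice of tree gives $Z_\beta\cap I=\emptyset$. By Lemma 13,
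$$N[Z_j]\subseteq Z_{j+1}\qquad\text{for }0\le j<\beta.\tag{4}$$

It remains to find a completion that preserves (4). For $j=0,\dots,\beta-1$ in turn, apply Lemma 12(a) to $Z_j\setminus Z_{j-1}$. If a port is left over, wire it to an eligible node in a safe bag of height $j+1$, or in the root bag when $j=\beta-1$.

Lemma 12(a) applies because the safe bags of height $j$ contain at least $s/2$ nodes, each with at least $d/2-1\ge d/3$ free ports at that point. A left-over port can be wired because at least $s/2>d+2$ of its possible targets have a free port.

These steps preserve (4), do not touch $R$, and leave no free port in $Z_{\beta-1}$. Finish with Lemma 12(b). In the resulting network, all nodes within $\beta$ hops of $Z_0$ lie in $Z_\beta$, which is disjoint from $I$. So $I$ is not a $\beta$-ruling set, a contradiction. This proves Theorem 11. ∎

## 5 Conclusion

Near-linear message complexity for 2-ruling sets requires randomness, and on graphs of moderate degree it also costs time. Three questions remain.

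First, what is the trade-off for large $\Delta$? With $n\operatorname{polylog}n$ messages, the optimal time lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$. Our proof uses only the properties listed in Fact A.4, so smaller graphs with those properties would extend the range of Theorem 10.

Second, what is the randomized trade-off for $\beta\ge3$? The volume argument of Lemma 8 relies only on independence, but the graphs $G_1$ and $G_2$ are specific to $\beta=2$.

Third, both lower bounds rewire unused ports. Does either survive when nodes know the IDs of their neighbors?

## Appendix A: Results Used from the Literature

**Fact A.1 (Chernoff bound [20]).** *If $Z$ is a sum of independent indicator variables and $t\ge6\,\mathbb E[Z]$, then $\Pr[Z\ge t]\le2^{-t}$.*

**Fact A.2 (Randomized MIS [13, Corollary 3.6]).** *In a graph with at most $n$ nodes and maximum degree at most $D$, an MIS can be computed whp in $O(\log D\log\log n+(\log\log n)^9)$ CONGEST rounds.*

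**Fact A.3 (Deterministic MIS and set cover [24, 11]).** *There are deterministic $\operatorname{polylog}n$-round CONGEST algorithms for MIS and for $O(\log n)$-approximate unweighted set cover. For set cover, the network is the incidence graph of the sets and elements, with $O(n)$ nodes.*

The *$k$-hop view* of a vertex $v$ is the graph, rooted at $v$, formed by the edges that have an endpoint within distance $k-1$ of $v$.

**Fact A.4 (KMW graphs [17]; see [9, Theorem 3.1, Sections 3.3 and 4]).** *For all integers $k\ge1$ and $\delta\ge2(k+1)$, there is a bipartite graph $H$ with sides $X,Y$ and nonempty sets $C_0\subseteq X$ and $C_1\subseteq Y$ such that:*

1. *$H$ has maximum degree at most $\delta^{k+1}$ and at most $\delta^{O(k^2)}$ vertices, with an absolute constant in the exponent;*
2. *$|Y|\le2(k+1)|C_0|/\delta$;*
3. *every vertex of $C_0$ has exactly one neighbor in $C_1$;*
4. *every $v\in C_0$ and every $w\in C_1$ have isomorphic $k$-hop views.*

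These are the high-girth cluster tree graphs, whose parameter $\delta$ is called $\beta$ in [9]. Their vertices are partitioned into independent clusters arranged in a tree rooted at $C_0$. Edges join only adjacent clusters, and $C_1$ is a child of $C_0$. We take $X$ and $Y$ to be the even and odd levels. A cluster has at most $k+1$ children, each smaller by a factor $\delta$. So at most $|C_0|\sum_{\ell\ge1}((k+1)/\delta)^\ell\le2(k+1)|C_0|/\delta$ vertices lie outside $C_0$, which gives property 2.
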